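\documentclass[a4paper,twoside]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\Pb}[1]{\mbox{\rm (P$_{#1}$)}}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\proj}{\operatorname{Proj}}

\title{Optimal regularity and error estimates for planar Neumann boundary control problems with vanishing Tikhonov parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear-quadratic Neumann boundary control problem with finite constant control bounds on a polygon. The elliptic state equation has smooth coefficients and need not be coercive, and the Tikhonov parameter $\nu$ may vanish. For smooth data, we prove that the optimal control for $\nu=0$ belongs to $W^{s,1}(\Gamma)$ for all $s<1$ and to $H^s(\Gamma)$ for all $s<1/2$. No source condition, measure condition or other hypothesis on the solution is made. As a consequence, the regularized controls converge in $L^2(\Gamma)$ with every order below $1/6$ in $\nu$. Examples show that these three exponents cannot be increased. A variational discretization with cubic elements on graded meshes and parameter $\max\{\nu,h^3\}$ is shown to converge with every order below $1/2$ in $h$, uniformly in $\nu\in[0,1]$. Away from the vertices, we also treat data of finite smoothness and prove that, for the operator $-\Delta+a_0$ with constant $a_0$ and analytic data, the singular arcs are locally finite in number.
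\end{abstract}

\section{Introduction}\label{S1}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with boundary $\Gamma$. For $0\le\nu\le1$ we consider the problem
\[
\Pb{\nu}\quad\min_{u\in\uad}J_\nu(u):=\frac12\int_\Omega(y_u-y_d)^2\dx+\frac\nu2\int_\Gamma u^2\dx+\int_\Gamma y_u\,g_\varphi\dx .
\]
Here $y_d\in L^2(\Omega)$, $g_\varphi\in L^2(\Gamma)$,
\[
\uad=\{u\in L^2(\Gamma):\ u_a\le u\le u_b\text{ a.e. on }\Gamma\}
\]
with real numbers $u_a<u_b$, and the state $y_u$ solves
\begin{equation}\label{E1.1}
Ly:=Ay+b\cdot\nabla y+a_0y=0\ \text{ in }\Omega,\qquad\partial_{n_A}y=u\ \text{ on }\Gamma.
\end{equation}
The coefficients are specified in Section \ref{S2}. The domain may be non-convex and the operator may be non-coercive.

Our aim is to find out how regular the optimal control is, and how fast it can be approximated, when $\nu$ is small or zero and only the data are known. For fixed $\nu>0$ there is a detailed theory; see Casas, Mateos and Tr\"oltzsch 2005 \cite{CMT}, Mateos and R\"osch 2011 \cite{MR}, and Apel, Pfefferer and R\"osch 2012 and 2015 \cite{APR12,APR15}. Our starting point is Apel, Mateos and R\"osch 2024 \cite{AMR}, where the non-coercive problem is analyzed and the control is shown to lie in $H^1(\Gamma)$. In these works the control inherits its regularity from the adjoint state through a projection formula, and the constants blow up as $\nu\to0$.

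For $\nu=0$, the rates for the control that we know from the literature require a hypothesis on the unknown solution. The usual one is the measure condition $|\{|\bar\varphi|\le\varepsilon\}|\le C\varepsilon^\beta$ on the adjoint state, which forces the control to be bang-bang; see Wachsmuth and Wachsmuth 2011 \cite{WWa}, Deckelnick and Hinze 2012 \cite{DH}, and Casas, Wachsmuth and Wachsmuth 2017 \cite{CWW}. Sets on which $\bar\varphi$ vanishes are admitted by Wachsmuth and Wachsmuth 2011 \cite{WWb} and von Daniels 2018 \cite{vD}, at the price of an additional source condition. For nonlinear unregularized problems we refer to Casas and Mateos 2021 \cite{CM} and Fuica and Jork 2026 \cite{FJ}. One obstacle to a theory without such hypotheses is that optimal controls may switch infinitely often; see Zelikin and Borisov 1994 \cite{ZB} for ordinary differential equations and Christof 2025 \cite{Chr} for the heat equation.

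The solution $\bar u_\nu$ of \Pb{\nu} and its state $\bar y_\nu$ are characterized by
\begin{subequations}
\begin{align}
L^*\bar\varphi_\nu&:=A\bar\varphi_\nu-\nabla\cdot(b\bar\varphi_\nu)+a_0\bar\varphi_\nu=\bar y_\nu-y_d&&\text{in }\Omega,\label{E1.2a}\\
\partial^*\bar\varphi_\nu&:=\partial_{n_A}\bar\varphi_\nu+\bar\varphi_\nu\,b\cdot n=g_\varphi&&\text{on }\Gamma,\label{E1.2b}\\
0&\le\int_\Gamma(\bar\varphi_\nu+\nu\bar u_\nu)(u-\bar u_\nu)\dx&&\forall u\in\uad.\label{E1.2c}
\end{align}
\end{subequations}
We drop the index when $\nu=0$. In that case \eqref{E1.2c} only says that
\begin{equation}\label{E1.3}
\bar u=u_a\ \text{ a.e. on }\Gamma\cap\{\bar\varphi>0\},\qquad\bar u=u_b\ \text{ a.e. on }\Gamma\cap\{\bar\varphi<0\}.
\end{equation}
A maximal arc of $\Gamma$ on which $\bar\varphi$ vanishes is called a singular arc.

In Section \ref{S2} we show that, on each side of $\Gamma$, the third tangential derivative of $\bar\varphi$ is a weighted Hilbert transform of $\bar u$ plus more regular terms.

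Section \ref{S3} contains the main result, Theorem \ref{T3.5}: for smooth coefficients and data,
\[
\bar u\in W^{s,p}(\Gamma)\qquad\text{for all }1\le p<\infty\text{ and }0<s<1/p.
\]
Thus $\bar u$ has the fractional regularity of a function with a single jump, however complicated the zero set of $\bar\varphi$ is. The key step is the following alternative, valid on any short interval. Either $\bar u$ is extremely close in $L^1$ to one of the bounds, or $\bar\varphi''$ has only boundedly many local minima in $\{\bar\varphi>0\}$ and local maxima in $\{\bar\varphi<0\}$. It is proved with divided differences at doubled nodes, a tool from Loewner's theory of monotone matrix functions \cite{Don}. Between these extrema, the zeros of $\bar\varphi$ are controlled by a variant of the argument of Birkhoff and de Boor \cite{BdB} on the growth of cubic splines that vanish at their knots. The same method gives, away from the vertices, $W^{s,1}$ regularity for $s<1-1/k$ if $y_d\in C^{k,\alpha}$ and $g_\varphi\in C^{k+1,\alpha}$ with $k$ even. For $-\Delta+a_0$ with constant $a_0$ and analytic data it gives local finiteness of the singular arcs (Theorem \ref{T3.6}), in the spirit of Lewy's theorem on the thin obstacle problem \cite{Lewy}.

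In Sections \ref{S4} and \ref{S5} we deduce, again for smooth coefficients and data, that
\[
\|\bar u-\bar u_\nu\|_{L^2(\Gamma)}\le C\nu^{s/3},\qquad\sup_{0\le\nu\le1}\|\bar u_\nu-\bar u_{\max\{\nu,h^3\},h}\|_{L^2(\Gamma)}\le Ch^s\qquad\forall s<1/2.
\]
Here $\bar u_{\nu,h}$ is the variational discretization with cubic elements on a sufficiently fine graded mesh. In Section \ref{S6} we show by examples that $\bar u$ need not have bounded variation, that no finite smoothness of $y_d$ suffices for the full regularity, and that the order $1/6$ in $\nu$ cannot be improved. The proof of the regularity theorem uses in an essential way that $\Gamma$ is one-dimensional.

\section{The state equation and a local representation of the adjoint state}\label{S2}

We write $r(x)$ for the distance from $x$ to the set of vertices of $\Omega$. The first assumption is in force throughout. The second is used only where it is mentioned.

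\begin{assumption}\label{A2.1}
$Ay=-\nabla\cdot(\mathbf a\nabla y)$ with a symmetric, uniformly positive definite matrix $\mathbf a$. The coefficients $\mathbf a$, $b$, $a_0$ are of class $C^\infty(\bar\Omega)$, and $a_0\ge0$, $a_0\not\equiv0$.
\end{assumption}

\begin{assumption}\label{A2.2}
The data $y_d$ and $g_\varphi$ are smooth away from the vertices, and $|D^jy_d|\le C_jr^{-j}$ in $\Omega$, $|D^jg_\varphi|\le C_jr^{-j}$ on $\Gamma$ for every $j\ge0$.
\end{assumption}

Assumption \ref{A2.2} holds in particular if $y_d\in C^\infty(\bar\Omega)$ and $g_\varphi$ is smooth on each closed side. Set
\[
a(y,z)=\int_\Omega\big(\mathbf a\nabla y\cdot\nabla z+(b\cdot\nabla y)z+a_0yz\big)\dx .
\]
We take three facts from \cite{AMR}. The form $a$ satisfies G\r{a}rding's inequality (Lemma 2.3 there). The state equation and its adjoint define isomorphisms from $H^1(\Omega)$ to its dual (Lemma 2.6 and Corollary 2.7). The solution $z$ of either equation, with source $f$ and boundary datum $g$, satisfies
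\begin{equation}\label{E2.1}
\|z\|_{C^{0,1/2}(\bar\Omega)}\le C\|z\|_{H^{3/2}(\Omega)}\le C\big(\|f\|_{L^2(\Omega)}+\|g\|_{L^2(\Gamma)}\big)
\end{equation}
(Theorems 3.4(a) and 3.5(a) with $t=3/2$, and Sobolev's embedding).

The set $\uad$ is bounded and $u\mapsto y_u$ is injective. Hence \Pb{\nu} has a unique solution also for $\nu=0$, and \eqref{E1.2a}--\eqref{E1.2c} are necessary and sufficient for optimality.

Fix a small $\kappa>0$ such that $\Omega\cap B_{6\kappa r(x_0)}(x_0)$ is a half disc and $\kappa r(x_0)\le1$ whenever $x_0\in\Gamma$ is not a vertex. Given such a point and $0<\rho\le\kappa r(x_0)$, we map $\Omega\cap B_{3\rho}(x_0)$ onto the upper half disc $B_3^+$ by a rigid motion and a dilation, and we identify $x\in\mathbb R$ with $(x,0)$. We call this a chart. In a chart,
\[
u\ \text{ denotes }\ \bar u,\qquad\psi\ \text{ denotes the trace of }\ \rho^{-3}\bar\varphi,\qquad I_0=[-\tfrac12,\tfrac12].
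\]

\begin{lemma}\label{L2.3}
If $\kappa$ is small enough, then in every chart there is an operator
\[
Tv(x)=\int_{-1}^1K(x,t)v(t)\dt,\qquad K(x,t)=\tfrac12c(t)(x-t)^2\log|x-t|+R(x,t),
\]
defined for $|x|\le2$, with the following properties.

\noindent{\rm(a)} We have $c\ge c_*>0$ and $\|c\|_{C^1}\le C$. For $0<\gamma<1$ and $j\ge3$,
\begin{equation}\label{E2.2}
\|R(\cdot,t)\|_{C^{2,\gamma}}\le C,\qquad|\partial_x^jR(x,t)|\le C|x-t|^{2+\gamma-j}.
\end{equation}

\noindent{\rm(b)} $\|T1\|_{C^j(I_0)}\le C$ for every $j$.

\noindent{\rm(c)} Let $G=\psi-Tu$. If $y_d$ is of class $C^{k,\alpha}$ and $g_\varphi$ of class $C^{k+1,\alpha}$ in $\bar B_\rho(x_0)$, with $0<\alpha<1$, then $G\in C^{k+2}(I_0)$. Under Assumption \ref{A2.2}, $\|G\|_{C^{k+2}(I_0)}\le C\rho^{-3}$ for every $k$.

The constants may depend on $\gamma$, $j$, $k$, but not on $t$ or on the chart.
\end{lemma}

\begin{proof}
{\em Step 1: A local problem.} We keep the notation for the transformed coefficients and operators. The coefficients are uniformly bounded in every $C^j$, and $b$ and $a_0$ have acquired the factors $\rho$ and $\rho^2$. Fix a smooth domain $D$ with $B_2^+\subset D\subset B_3^+$, and add to $a_0$ a fixed nonzero function $\theta\ge0$ in $C_c^\infty(D\setminus\bar B_2)$. For small $\kappa$ the resulting form $a_D$ is uniformly coercive on $H^1(D)$. So the $W^{1,p}$ and Schauder estimates \cite{ADN} hold for it and for its adjoint with uniform constants.

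Fix $t\in[-1,1]$ and let $d=|z-t|$ for $z\in\bar D$. We write $w=O_*(d^\beta)$ if $|D^jw|\le C_jd^{\beta-j}$ for all $j\ge0$. The local Schauder estimates, scaled to annuli around $t$, give
\begin{equation}\label{E2.3}
|w|\le Cd^\beta,\quad Lw=O_*(d^{\beta-2}),\quad\partial_{n_A}w=O_*(d^{\beta-1})\quad\Longrightarrow\quad w=O_*(d^\beta).
\end{equation}
The same holds with $L^*$ and $\partial^*$. Define $\sigma(z)^2=\mathbf a(t)^{-1}(z-t)\cdot(z-t)$ and
\[
N_0=-\frac{\log\sigma}{\pi\sqrt{\det\mathbf a(t)}},\qquad\Phi_0=\frac{\sigma^2(\log\sigma-1)}{4\pi\sqrt{\det\mathbf a(t)}}.
\]
Then $N_0$ is the Neumann function of $-\nabla\cdot(\mathbf a(t)\nabla)$ in the half plane with pole $t$. Moreover $-\nabla\cdot(\mathbf a(t)\nabla\Phi_0)=N_0$, and $\mathbf a(t)\nabla\Phi_0\cdot n=0$ on the real axis.

{\em Step 2: The state of a point control.} The functional $w\mapsto a_D(N_0,w)-w(t)$ is given by the bounded field $(\mathbf a-\mathbf a(t))\nabla N_0$, a source of size $O(d^{-1})$, and a smooth boundary term. It is therefore bounded on $W^{1,p'}(D)$ for every $p\in(2,\infty)$. Hence there is $N_1$, bounded in all these $W^{1,p}(D)$ and so in $C^{0,\gamma}(\bar D)$, such that $N_t=N_0+N_1$ satisfies $a_D(N_t,w)=w(t)$ for $w\in C^1(\bar D)$. Away from $t$ we have $LN_1=O_*(d^{-1})$ and $\partial_{n_A}N_1=O_*(1)$. By \eqref{E2.3}, $N_1-N_1(t)=O_*(d^\gamma)$.

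{\em Step 3: Its adjoint state.} Let $\Phi_t=\Phi_0+\Phi_1$ solve $L^*\Phi_t=N_t$, $\partial^*\Phi_t=0$. Then
\[
L^*\Phi_1=N_1(t)+O_*(d^\gamma),\qquad\partial^*\Phi_1=O_*(d^{1+\gamma}),
\]
so that $\|\Phi_1\|_{C^{2,\gamma}(\bar D)}\le C$. Let $w$ be $\Phi_1$ minus its Taylor polynomial of degree two at $t$. Then $|w|\le Cd^{2+\gamma}$. The function $L^*w$ is a smooth function plus $O_*(d^\gamma)$ and vanishes at $t$, so it is $O_*(d^\gamma)$. In the same way $\partial^*w=O_*(d^{1+\gamma})$. By \eqref{E2.3}, $w=O_*(d^{2+\gamma})$. Thus $K(x,t)=\Phi_t(x)$ satisfies (a), with
\[
c(t)=\frac{(\mathbf a(t)^{-1})_{11}}{2\pi\sqrt{\det\mathbf a(t)}}.
\]

{\em Step 4: Superposition.} For bounded $v$, the function $Y_v=\int_{-1}^1N_tv(t)\dt$ solves the state equation in $D$ with datum $v\,1_{(-1,1)}$. The function $P_v=\int_{-1}^1\Phi_tv(t)\dt$ solves $L^*P_v=Y_v$, $\partial^*P_v=0$, and its trace is $Tv$. Local Schauder estimates in $B_1^+$ for $v=1$ give (b).

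In $B_1^+$, the difference $\rho^{-1}\bar y-Y_u$ solves the homogeneous equation with zero Neumann datum on $(-1,1)$, and
\[
L^*(\rho^{-3}\bar\varphi-P_u)=(\rho^{-1}\bar y-Y_u)-\rho^{-1}y_d,\qquad\partial^*(\rho^{-3}\bar\varphi-P_u)=\rho^{-2}g_\varphi .
\]
Since $\bar y$ and $\bar\varphi$ are bounded by \eqref{E2.1}, local Schauder estimates give (c).
\end{proof}

\section{Regularity of the optimal control}\label{S3}

We fix a chart, an exponent $\gamma\in(0,1)$ and an even number $k=2n\ge2$, and we suppose that
\[
M:=1+\|G\|_{C^{k+2}(I_0)}<\infty.
\]
In the lemmas below, constants do not depend on the chart or on $M$. By Lemma \ref{L2.3}(a),
\begin{equation}\label{E3.1}
\|Tu\|_{C^{2,\gamma}(I_0)}\le C,\qquad\|\psi\|_{C^2(I_0)}\le CM.
\end{equation}
We can write
\begin{equation}\label{E3.2}
\psi=T(u-u_a)+G_a,\qquad G_a=G+u_aT1,\qquad\|G_a\|_{C^{k+2}(I_0)}\le CM.
\end{equation}
By \eqref{E1.3}, the nonnegative function $u-u_a$ vanishes on the open set $\{\psi>0\}$. On this set, therefore, $\psi$ is of class $C^{k+2}$, and \eqref{E3.2} may be differentiated under the integral sign. Each statement about $\{\psi>0\}$ has a counterpart for $\{\psi<0\}$, obtained by replacing $(u,\psi,u_a,u_b)$ with $(-u,-\psi,-u_b,-u_a)$.

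We call a point of $I_0$ {\em exceptional} if it belongs to one of the sets
\[
X^+=\{\psi>0,\ \psi'''=0,\ \psi^{(4)}\ge0\},\qquad X^-=\{\psi<0,\ \psi'''=0,\ \psi^{(4)}\le0\}.
\]
Every interior local minimum of $\psi''$ in $\{\psi>0\}$ belongs to $X^+$.

We denote divided differences by $[x_0,\dots,x_m]\phi$. Recall that this number equals $\phi^{(m)}(\xi)/m!$ at some intermediate point $\xi$.

\begin{lemma}\label{L3.1}
If an interval $I\subset I_0$ contains $n$ distinct points of $X^+$, then
\[
\int_I(u-u_a)\dx\le CM|I|^k.
\]
If it contains $n$ distinct points of $X^-$, the same bound holds for $u_b-u$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n\in X^+\cap I$ be distinct. Put $m=2n-1$ and
\[
\mathcal D\phi=[x_1,x_1,\dots,x_n,x_n]\phi,\qquad\Pi(t)=\prod_{i=1}^n(x_i-t)^{-2}.
\]
The number $\mathcal D\phi$ is a linear combination of the values $\phi(x_i)$ and $\phi'(x_i)$, and the coefficient of $\phi'(x_i)$ is $\prod_{j\ne i}(x_i-x_j)^{-2}>0$. Hence
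\begin{equation}\label{E3.3}
\mathcal D\psi'''\ge0.
\end{equation}

Fix $t$ different from all $x_i$. Let $\xi_i=1/(x_i-t)$ and, for a function $\phi$, let $\Psi(\xi)=\xi^{m-1}\phi(t+1/\xi)$. Then
\begin{equation}\label{E3.4}
\mathcal D\phi=-\Pi(t)\,[\xi_1,\xi_1,\dots,\xi_n,\xi_n]\Psi.
\end{equation}
Indeed, for $m+1$ distinct nodes the relation $x_i-x_j=(\xi_j-\xi_i)/(\xi_i\xi_j)$ gives
\[
\sum_i\frac{\phi(x_i)}{\prod_{j\ne i}(x_i-x_j)}=(-1)^m\Big(\prod_j\xi_j\Big)\sum_i\frac{\Psi(\xi_i)}{\prod_{j\ne i}(\xi_i-\xi_j)},
\]
and \eqref{E3.4} follows by letting the nodes merge in pairs. For $\phi(x)=1/(x-t)$ we have $\Psi=\xi^m$, so $\mathcal D\phi=-\Pi(t)$.

We apply this to $\partial_x^3K=c(t)/(x-t)+\partial_x^3R$. Take $0<\delta\le1$ and $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and let
\[
\phi(x)=\chi\big((x-t)/\delta\big)\,\partial_x^3R(x,t).
\]
By \eqref{E2.2} with exponent $1/2$, we have $|\phi^{(j)}(x)|\le C|x-t|^{-1/2-j}$ with $C$ independent of $\delta$. The corresponding $\Psi$ vanishes for $|\xi|\le1/\delta$, is smooth on $\mathbb R$, and satisfies $|\Psi^{(m)}(\xi)|\le C|\xi|^{-1/2}$. Thus $|\mathcal D\phi|\le C\delta^{1/2}\Pi(t)$. The remaining function $\partial_x^3R-\phi$ has its $m$-th derivative bounded by a constant that depends on $\delta$. Fixing $\delta$ small enough, we obtain
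\[
\mathcal D\,\partial_x^3K(\cdot,t)\le-\frac{c_*}2\,\Pi(t)+C.
\]
Since $u-u_a\ge0$, it follows from \eqref{E3.2} and \eqref{E3.3} that
\[
0\le\mathcal D\psi'''\le-\frac{c_*}2\int_{-1}^1\Pi(t)\,(u(t)-u_a)\dt+CM.
\]
As $\Pi\ge|I|^{-k}$ on $I$, the first claim follows. The second is symmetric.
\end{proof}

The next lemma is elementary and does not involve the control problem. A multiple zero is a point where $\phi=\phi'=0$. Intervals may be empty or reduce to a point.

\begin{lemma}\label{L3.2}
Let $J$ be a bounded open interval, and let $\phi\in C^2(\bar J)$ be of class $C^4$ in $J\cap\{\phi\ne0\}$. Suppose that $\phi^{(4)}\ge1$ in $J\cap\{\phi<0\}$ and that $\phi''$ has no local minimum in $J\cap\{\phi>0\}$. Then the multiple zeros of $\phi$ form an interval. Moreover, with at most three exceptions, the components of $\{\phi<0\}$ can be arranged in two sequences $E_1,E_2,\dots$, finite or infinite, each satisfying
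\begin{equation}\label{E3.5}
|E_j|^3\le48\cdot2^{-j}\,\|\phi'\|_{L^\infty(J)}.
\end{equation}
\end{lemma}

\begin{proof}
A {\em gap} is an interval $(\alpha,\beta)$ without zeros such that $\phi(\alpha)=\phi(\beta)=0$. We call it a right gap if $\phi'(\alpha)\phi''(\alpha)\ge0$, and a left gap if $\phi'(\beta)\phi''(\beta)\le0$. The reflection $x\mapsto-x$ preserves the hypotheses and exchanges the two notions.

{\em Step 1.} We claim that every right gap satisfies
\begin{equation}\label{E3.6}
\phi'(\beta)\phi''(\beta)>0,\qquad|\phi'(\beta)|>|\phi'(\alpha)|.
\end{equation}
Suppose first that $\phi>0$ in the gap. Then $\phi'(\alpha)\ge0$ and $\phi''(\alpha)\ge0$, while $\phi''$ is negative somewhere in the gap. Since $\phi''$ has no local minimum, there is $\xi\in[\alpha,\beta)$ such that $\phi''\ge0$ on $[\alpha,\xi]$ and $\phi''$ is negative and strictly decreasing on $(\xi,\beta]$. So $\phi'(\xi)\ge\phi'(\alpha)$, and $\phi'$ is strictly concave on $[\xi,\beta]$. Therefore
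\[
0\ge\phi(\beta)-\phi(\xi)>\tfrac12(\beta-\xi)\big(\phi'(\xi)+\phi'(\beta)\big),
\]
which proves \eqref{E3.6}. If $\phi<0$ in the gap, the same argument applies to $-\phi$, because $-\phi''$ is strictly concave. In this case we have in addition, with $\ell=\beta-\alpha$,
\[
\frac1{24}\le[\alpha,\alpha,\alpha,\beta,\beta]\phi=\ell^{-3}\Big(\phi'(\beta)+2\phi'(\alpha)+\frac\ell2\phi''(\alpha)\Big).
\]
Since $\phi'(\alpha)\le0$ and $\phi''(\alpha)\le0$, a negative right gap satisfies
\begin{equation}\label{E3.7}
|\phi'(\beta)|\ge2|\phi'(\alpha)|+\ell^3/24.
\end{equation}

{\em Step 2.} Let $\beta$ be a zero with $\phi'(\beta)\phi''(\beta)>0$. It is simple, so either it is the last zero or it is the left end of a right gap. By \eqref{E3.6} this reasoning can be repeated. The successive gaps alternate in sign, so by \eqref{E3.6} and \eqref{E3.7} the value of $|\phi'|$ at the zeros at least doubles every two steps. The process therefore stops. We conclude that there are finitely many zeros to the right of $\beta$, that they are all simple, and that all gaps to the right of $\beta$ are right gaps.

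{\em Step 3.} Step 2 applies to the right end of every right gap, and to the right end of every gap that is not a left gap. By reflection, there is at most one gap that is neither right nor left. For the same reason, every gap has only simple zeros on at least one of its two sides, the endpoint included. So no gap lies between two multiple zeros, and the multiple zeros form an interval.

By Step 2, the negative right gaps can be numbered from right to left. By \eqref{E3.6} and \eqref{E3.7}, the value of $|\phi'|$ at the right end of the $j$-th one is at most $2^{1-j}\|\phi'\|_{L^\infty(J)}$, and \eqref{E3.7} gives \eqref{E3.5}. The negative left gaps form the second sequence. There remain at most one gap and two components adjacent to the ends of $J$.
\end{proof}

For $0<\tau\le1/4$ and an interval $J\subset I_0$ we set
\[
\omega(J)=\int_J|u(x+\tau)-u(x)|\dx .
\]
The points $x\in J$ with $x+\tau\notin J$ contribute at most $C\tau$ to this integral.

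\begin{lemma}\label{L3.3}
There is $c_0>0$ with the following property. Let $J\subset I_0$ be an open interval without exceptional points such that
\begin{equation}\label{E3.8}
|J|\,\big(1+\|G^{(4)}\|_{L^\infty(J)}\big)\le c_0.
\end{equation}
Then the multiple zeros of $\psi$ in $\bar J$ form an interval $\Sigma$, and
\[
\omega(J)\le C\big(\tau^\gamma+\tau\log(M/\tau)\big).
\]
\end{lemma}

\begin{proof}
By symmetry we may assume that $\int_J(u_b-u)\dx\ge(u_b-u_a)|J|/2$. Lemma \ref{L2.3}(a) gives $-\partial_x^4K\ge\frac12c_*(x-t)^{-2}-C$. At a point of $J\cap\{\psi<0\}$ we differentiate the identity $\psi=-T(u_b-u)+G+u_bT1$ and obtain
\[
\psi^{(4)}\ge\frac{c_*(u_b-u_a)}{4|J|}-C-\|G^{(4)}\|_{L^\infty(J)}\ge1,
\]
provided that $c_0$ is small. Thus Lemma \ref{L3.2} applies to $\psi$. Simple zeros are isolated, so
\[
u=u_a+(u_b-u_a)1_{\{\psi<0\}}+(u-u_a)1_\Sigma\quad\text{a.e. in }J.
\]
A component $E$ of $J\cap\{\psi<0\}$ contributes at most $C\min\{\tau,|E|\}$ to $\omega(J)$. By \eqref{E3.5} and \eqref{E3.1}, the sum of these contributions is at most $C\tau\log(M/\tau)$.

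It remains to consider $\Sigma$. Let $v=c\,u\,1_{(-1,1)}$, and let $Hv(x)=\frac1\pi\,\mathrm{p.v.}\int\frac{v(t)}{x-t}\dt$ be its Hilbert transform. In the interior of $\Sigma$ we have $\psi'''=0$, that is,
\[
\pi Hv=-G'''-\int_{-1}^1\partial_x^3R(\cdot,t)\,u(t)\dt .
\]
The integral is bounded in $C^{0,\gamma}$ by \eqref{E2.2} with $j=3,4$. Together with \eqref{E3.8}, this shows that the $C^{0,\gamma}$ seminorm of $Hv$ on $\Sigma$ is at most $C|\Sigma|^{-\gamma}$.

Let $x\in\Sigma$ have distance $d>4\tau$ from the ends of $\Sigma$. Take a standard cutoff function $\chi$ supported in $(x-d,x+d)$ and equal to one on $(x-d/2,x+d/2)$, and put $f=\chi\,(Hv-Hv(x))$. By Privalov's theorem and scaling, $|Hf|\le C$ and $Hf$ has $C^{0,\gamma}$ seminorm at most $Cd^{-\gamma}$. The function $w=v+Hf\in L^2(\mathbb R)$ is bounded by $C$, and $Hw=Hv-f$ is constant on $(x-d/2,x+d/2)$. By Schwarz reflection, the Poisson integral of $w$ extends evenly across this interval to a harmonic function bounded by $C$. Hence $|w'|\le C/d$ on $(x-d/4,x+d/4)$. Since $c$ is Lipschitz and bounded below, we get
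\[
|u(x+\tau)-u(x)|\le C(\tau/d)^\gamma.
\]
Integration over these $x$ gives $C\tau^\gamma$. The points within $4\tau$ of the ends of $\Sigma$ contribute $C\tau$.
\end{proof}

We now combine these lemmas. It is important that $M$ enters only with the power $1/k$, because $M$ is large in charts close to a vertex.

\begin{lemma}\label{L3.4}
For every $\varepsilon\in(0,1)$ there is $C$ such that
\[
\omega\big([-\tfrac14,\tfrac14]\big)\le C\tau^{1-\varepsilon}(M/\tau)^{1/k}\qquad\forall\tau\in(0,\tfrac14].
\]
\end{lemma}

\begin{proof}
Put $\gamma=1-\varepsilon/2$ and $\ell=(\tau/M)^{1/k}\le1$. If $\ell\le\tau$, the claim follows from the boundedness of $u$. So let $\tau<\ell$, which implies $M\le\tau^{1-k}$. Divide $[-\frac14,\frac14]$ into at most $2/\ell$ intervals $I$ of length at most $\ell$. It suffices to prove that $\omega(I)\le C\tau^{1-\varepsilon}$ for each of them.

If $I$ contains $n$ points of $X^+$ or $n$ points of $X^-$, then by Lemma \ref{L3.1} the function $u$ differs from a constant by at most $CM\ell^k=C\tau$ in $L^1(I)$. Hence $\omega(I)\le C\tau$.

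Suppose now that this is not the case, so that $I$ contains fewer than $k$ exceptional points. Let $p$ be the Taylor polynomial of $G'''$ of degree $k-2$ at a point of $I$. On $I$ we have
\[
|G'''-p|\le M\ell^{k-1}\le1,\qquad|G^{(4)}-p'|\le M\ell^{k-2}\le1/\ell.
\]
By \eqref{E3.1} there is $C_1$ such that $|[x_0,x_1,x_2,x_3]Tu|\le C_1(x_3-x_0)^{\gamma-1}$ whenever $x_0<x_1<x_2<x_3$. Set $\Theta=2+6C_1\tau^{\gamma-1}$. Split $I$ into at most $2k$ intervals $I'$, on each of which either $|p|\ge\Theta$ or $|p|\le\Theta$.

{\em Case 1: $|p|\ge\Theta$ on $I'$.} If $x_0<\dots<x_3$ are zeros of $\psi=Tu+G$ in $I'$, then
\[
(\Theta-1)/6\le|[x_0,\dots,x_3]G|\le C_1(x_3-x_0)^{\gamma-1},
\]
so that $x_3-x_0\le\tau$. Thus either $\psi$ has at most three zeros in $I'$, or all of them lie in an interval of length $\tau$. By \eqref{E1.3}, $\omega(I')\le C\tau$.

{\em Case 2: $|p|\le\Theta$ on $I'$.} Markov's inequality for polynomials gives $1+|G^{(4)}|\le C\Theta/|I'|$ on $I'$. We divide $I'$ into at most $C\Theta$ equal parts that satisfy \eqref{E3.8}, and we cut these at the exceptional points. Lemma \ref{L3.3} applies to each resulting interval. Since $\log(M/\tau)\le k|\log\tau|$, we obtain
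\[
\omega(I')\le C\Theta\tau^\gamma\le C\tau^{2\gamma-1}=C\tau^{1-\varepsilon}.\qedhere
\]
\end{proof}

\begin{theorem}\label{T3.5}
Let Assumption \ref{A2.1} hold and let $\bar u$ be the solution of \Pb{0}.

\noindent{\rm(a)} Under Assumption \ref{A2.2}, $\bar u\in W^{s,p}(\Gamma)$ for all $1\le p<\infty$ and $0<s<1/p$. In particular, $\bar u\in H^s(\Gamma)$ for all $s<1/2$.

\noindent{\rm(b)} Let $\Gamma'\subset\Gamma$ be a closed segment that contains no vertex, let $k\ge2$ be even, and let $0<\alpha<1$. If $y_d$ is of class $C^{k,\alpha}$ and $g_\varphi$ of class $C^{k+1,\alpha}$ near $\Gamma'$, then $\bar u\in W^{s,1}(\Gamma')$ for all $0<s<1-1/k$.
\end{theorem}

\begin{proof}
A function whose $L^p$ modulus of continuity is $O(\tau^\sigma)$ belongs to $W^{s,p}$ for all $s<\sigma$. So (b) follows from Lemmas \ref{L2.3}(c) and \ref{L3.4} by covering $\Gamma'$ with finitely many small charts.

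For (a), parametrize $\Gamma$ by arc length and let $\tau$ be small. The set $\Gamma\cap\{\kappa r<4\tau\}$ has length at most $C\tau$. The rest of $\Gamma$ is covered by $C|\log\tau|$ segments $\Gamma\cap B_{\rho/4}(x_0)$ with $\rho=\kappa r(x_0)\ge4\tau$. In the corresponding charts the increment becomes $\tau/\rho$, and $M\le C\rho^{-3}$. By Lemma \ref{L3.4}, each segment contributes at most
\[
C\rho\,(\tau/\rho)^{1-\varepsilon}\,(\rho^{-2}/\tau)^{1/k}\le C\tau^{1-\varepsilon-3/k}
\]
to $\|\bar u(\cdot+\tau)-\bar u\|_{L^1(\Gamma)}$. Since $\varepsilon$ and $k$ are arbitrary and $\bar u$ is bounded,
\[
\|\bar u(\cdot+\tau)-\bar u\|^p_{L^p(\Gamma)}\le C\|\bar u(\cdot+\tau)-\bar u\|_{L^1(\Gamma)}\le C\tau^\sigma\qquad\forall\sigma<1.\qedhere
\]
\end{proof}

For given $s$ and $p$, the bound obtained in (a) depends on $y_d$ and $g_\varphi$ only through finitely many of the constants $C_j$ in Assumption \ref{A2.2}.

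In an analytic setting one can let $n\to\infty$ in Lemma \ref{L3.1}. We do this for a model operator.

\begin{theorem}\label{T3.6}
Let $A=-\Delta$, $b=0$, and let $a_0>0$ be constant. Let $y_d$ and $g_\varphi$ be real analytic near a closed segment $\Gamma'\subset\Gamma$ that contains no vertex. Then the multiple zeros of $\bar\varphi|_\Gamma$ in $\Gamma'$ form finitely many segments and points. In particular, $\Gamma'$ meets finitely many singular arcs, and the isolated zeros of $\bar\varphi|_\Gamma$ have finitely many accumulation points in $\Gamma'$.
\end{theorem}

\begin{proof}
By compactness it is enough to work near the origin of a small chart. If the origin is not an accumulation point of exceptional points, Lemma \ref{L3.3} applies to a short interval on each side of it, and the claim follows. Otherwise we may assume that points of $X^+$ accumulate at the origin.

Put $\lambda=\rho\sqrt{a_0}$. We repeat Step 4 of the proof of Lemma \ref{L2.3} with the half plane kernels
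\[
\tfrac1\pi\mathrm K_0(\lambda|z|)\qquad\text{and}\qquad\Phi(z)=\tfrac{|z|}{2\pi\lambda}\mathrm K_1(\lambda|z|),
\]
where $\mathrm K_0$ and $\mathrm K_1$ are modified Bessel functions. By analytic regularity up to a flat boundary,
\[
\psi(x)=\int_{-1}^1\Phi(x-t)(u(t)-u_a)\dt+\tilde G(x)
\]
with $\tilde G$ analytic on $I_0$. On the real axis, $\Phi'''(x)=\frac1{2\pi x}+F_1(x)\log|x|+F_2(x)$ with entire functions $F_1$ and $F_2$.

Take any $n$ and distinct points $x_1,\dots,x_n\in X^+$. Let $\mathcal D$ and $\Pi$ be as in Lemma \ref{L3.1}, and let $d=\min_i|x_i-t|>0$. To estimate $\mathcal D$ applied to $(F_1\log|\cdot|+F_2)(\cdot-t)$, we use Cauchy's formula on the right and left halves of the disc $|z-t|<3$, with the branches $\log(z-t)$ and $\log(t-z)$, respectively. On the circle, $|z-x_i|\ge1$. On the vertical diameter, the two branches differ by $\pm\pi\mathrm i$, and
\[
\prod_j|t+\mathrm iy-x_j|^{-2}\le\Pi(t)\frac{d^2}{d^2+y^2}.
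\]
Hence, with $C$ independent of $n$,
\[
\mathcal D\Phi'''(\cdot-t)\le-\frac1{2\pi}\Pi(t)+Cd\,\Pi(t)+C.
\]
For small $d$ the second term is absorbed by the first, and otherwise it is at most $C^n$. Also $|\mathcal D\tilde G'''|\le C^n$. So \eqref{E3.3} gives $\int_{-1}^1\Pi\,(u-u_a)\dt\le C^n$. Letting all $x_i$ tend to zero, we find by Fatou's lemma that
\[
\int_{-1}^1t^{-2n}(u(t)-u_a)\dt\le C^n\qquad\forall n.
\]
Therefore $u=u_a$ near the origin. Then $\psi$ is analytic there, so either it vanishes identically or its zeros are isolated.
\end{proof}

\section{The regularization error}\label{S4}

Theorem \ref{T3.5} takes the place of a source condition. The passage from regularity to rates is the usual one for regularization in Hilbert scales; see Natterer \cite{Nat}.

\begin{lemma}\label{L4.1}
Let $0<s<1/2$ and $\theta=2s/3$. For all $w\in H^s(\Gamma)$ and $e\in L^2(\Gamma)$,
\[
\Big|\int_\Gamma we\dx\Big|\le C\|w\|_{H^s(\Gamma)}\|e\|_{L^2(\Gamma)}^{1-\theta}\|y_e\|_{L^2(\Omega)}^\theta.
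\]
\end{lemma}

\begin{proof}
Let $\Gamma_j$ be a side, and let $\tilde H^\sigma(\Gamma_j)$ be the space of functions whose extension by zero lies in $H^\sigma(\mathbb R)$. Take $w\in\tilde H^{3/2}(\Gamma_j)$, extended by zero to $\Gamma$. The conditions $z=w$ and $\partial^*z=0$ on $\Gamma$ prescribe a normal derivative of $z$ that belongs to $\tilde H^{1/2}(\Gamma_j)$ and vanishes on the other sides. Such data satisfy the compatibility conditions at the vertices in the trace theorem \cite[Theorem 1.5.2.8]{Gri}. Hence there is a function $z$ with these traces and $\|z\|_{H^2(\Omega)}\le C\|w\|_{\tilde H^{3/2}(\Gamma_j)}$. By Green's formula,
\[
\Big|\int_{\Gamma_j}we\dx\Big|=|a(y_e,z)|=\Big|\int_\Omega y_eL^*z\dx\Big|\le C\|w\|_{\tilde H^{3/2}(\Gamma_j)}\|y_e\|_{L^2(\Omega)}.
\]
We interpolate between this bound and the Cauchy--Schwarz inequality, using
\[
[L^2(\Gamma_j),\tilde H^{3/2}(\Gamma_j)]_\theta=\tilde H^s(\Gamma_j)=H^s(\Gamma_j)
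\]
for $s<1/2$; see \cite{LM}. Summation over the sides completes the proof.
\end{proof}

\begin{theorem}\label{T4.2}
Let Assumptions \ref{A2.1} and \ref{A2.2} hold. For every $s\in(0,1/2)$ there is $C$ such that, for all $\nu\in[0,1]$,
\[
\|\bar u-\bar u_\nu\|_{L^2(\Gamma)}\le C\nu^{s/3},\qquad\|\bar y-\bar y_\nu\|_{L^2(\Omega)}\le C\nu^{1/2+s/3}.
\]
\end{theorem}

\begin{proof}
Let $\nu>0$, $e=\bar u-\bar u_\nu$ and $Z^2=\|y_e\|^2_{L^2(\Omega)}+\nu\|e\|^2_{L^2(\Gamma)}$. We test \eqref{E1.2c} for the parameter $\nu$ with $\bar u$, test it for the parameter $0$ with $\bar u_\nu$, and add. With Lemma \ref{L4.1} this gives
\[
Z^2\le\nu\int_\Gamma\bar u\,e\dx\le C\|\bar u\|_{H^s(\Gamma)}\,\nu^{(1+\theta)/2}Z.
\]
By Theorem \ref{T3.5}(a), $Z\le C\nu^{1/2+s/3}$, which contains both estimates.
\end{proof}

\section{Discretization}\label{S5}

Let $\{\mathcal T_h\}$ be a shape regular family of triangulations, graded towards all vertices with a parameter $0<\mu<1/6$. This means that a triangle $E$ at distance $r_E$ from the vertices has diameter
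\[
h_E\le Ch\,r_E^{1-\mu}\ \text{ if }r_E>0,\qquad h_E\le Ch^{1/\mu}\ \text{ if }r_E=0.
\]
Such meshes can be built with $O(h^{-2})$ triangles. Let $Y_h$ be the space of continuous piecewise cubic functions.

We split the adjoint state of a control $u$ as $\phi_u+\phi_d$, where
\[
L^*\phi_u=y_u,\quad\partial^*\phi_u=0,\qquad L^*\phi_d=-y_d,\quad\partial^*\phi_d=g_\varphi.
\]
If $z$ solves a state or adjoint equation, $z^h\in Y_h$ denotes its Galerkin approximation for that equation.

\begin{lemma}\label{L5.1}
Let Assumptions \ref{A2.1} and \ref{A2.2} hold. There is $h_0\in(0,1]$ such that the discrete state and adjoint equations are uniquely solvable for $h\le h_0$. For these $h$, $0\le s<1/2$ and $u\in H^s(\Gamma)$,
\begin{align*}
\|y_u-y_u^h\|_{L^2(\Omega)}&\le Ch^{3/2+s}\|u\|_{H^s(\Gamma)},\\
\|\phi_u-\phi_u^h\|_{L^2(\Gamma)}&\le Ch^{3+s}\|u\|_{H^s(\Gamma)},\qquad\|\phi_d-\phi_d^h\|_{L^2(\Gamma)}\le Ch^{7/2}.
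\end{align*}
\end{lemma}

\begin{proof}
Let $z_f$ solve the state or the adjoint equation with source $f\in L^2(\Omega)$ and zero boundary datum. We claim that the Lagrange interpolant satisfies
\begin{equation}\label{E5.1}
\|z-I_hz\|_{H^1(\Omega)}\le CNh^{t-1}
\end{equation}
in each of the following four cases:
\[
\begin{array}{c|cccc}
z&z_f&y_u&\phi_u&\phi_d\\ \hline
t&2&3/2+s&7/2+s&4\\
N&\|f\|_{L^2(\Omega)}&\|u\|_{H^s(\Gamma)}&\|u\|_{H^s(\Gamma)}&1
\end{array}
\]
In all cases $\|z\|_{H^{3/2}(\Omega)}\le CN$ by \eqref{E2.1}. So the triangles that touch a vertex contribute at most $CNh^{1/(2\mu)}\le CNh^3$.

The triangles with $\rho<r_E\le2\rho$ near a vertex $S$ lie in a region where $r$ is comparable to $\rho$. We enlarge this region slightly and dilate it to unit size. There $|z-z(S)|\le CN\rho^{1/2}$ by \eqref{E2.1}. The dilation multiplies sources by $\rho^2$ and boundary data by $\rho$. Hence the source and the boundary datum of the equation for $z-z(S)$ are bounded by $CN\rho^{1/2}$ in $H^{\max\{t-2,0\}}$ and $H^{t-3/2}$, respectively. For $\phi_u$ this uses the resulting local bound for $y_u$, and for $\phi_d$ it uses Assumption \ref{A2.2}. Local elliptic regularity \cite{LM} bounds the $H^t$ norm of $z-z(S)$ on the dilated region by $CN\rho^{1/2}$.

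The dilated mesh size is at most $Ch\rho^{-\mu}$, and the $H^1$ seminorm is invariant under dilation. So these triangles contribute at most $CNh^{t-1}\rho^{1/2-\mu(t-1)}$. Since $\mu(t-1)<1/2$, the sum over dyadic $\rho$ converges. Far from the vertices the same argument applies without dilation. This proves \eqref{E5.1}.

By G\r{a}rding's inequality and \eqref{E5.1} for $z_f$, Schatz's argument \cite{Sch} gives unique solvability and quasi-optimality in $H^1(\Omega)$ for $h\le h_0$, together with the duality estimate
\[
\|z-z^h\|_{L^2(\Omega)}\le Ch\|z-z^h\|_{H^1(\Omega)}.
\]
The multiplicative trace inequality then yields $\|z-z^h\|_{L^2(\Gamma)}\le Ch^{1/2}\|z-z^h\|_{H^1(\Omega)}$. The three estimates now follow from \eqref{E5.1}.
\end{proof}

For $\nu>0$ and $h\le h_0$, let $\bar u_{\nu,h}$ minimize over $\uad$ the functional obtained from $J_\nu$ by replacing $y_u$ with $y_u^h$. This is the variational discretization of Hinze \cite{Hin}. If $\bar\varphi_{\nu,h}\in Y_h$ is the discrete adjoint state, then $\bar u_{\nu,h}=\proj_{[u_a,u_b]}(-\bar\varphi_{\nu,h}/\nu)$.

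\begin{theorem}\label{T5.2}
Let Assumptions \ref{A2.1} and \ref{A2.2} hold and let $0<s<1/2$. There is $C$ such that, for all $h\le h_0$ and all $\nu\in[0,1]$,
\[
\|\bar u_\nu-\bar u_{\max\{\nu,h^3\},h}\|_{L^2(\Gamma)}\le Ch^s.
\]
\end{theorem}

\begin{proof}
Let first $\nu\ge h^3$ and $e=\bar u_\nu-\bar u_{\nu,h}$. Adding the continuous and the discrete variational inequality, we get
\begin{align*}
\nu\|e\|^2_{L^2(\Gamma)}&\le\int_\Gamma(\bar\varphi_{\nu,h}-\bar\varphi_\nu)e\dx
=\int_\Gamma(\bar\varphi_\nu^h-\bar\varphi_\nu)e\dx+\int_\Omega(\bar y_\nu^h-\bar y_\nu-y_e^h)\,y_e^h\dx\\
&\le\|\bar\varphi_\nu-\bar\varphi_\nu^h\|_{L^2(\Gamma)}\|e\|_{L^2(\Gamma)}+\tfrac14\|\bar y_\nu-\bar y_\nu^h\|^2_{L^2(\Omega)}.
\end{align*}
We split $\bar u_\nu=\bar u+(\bar u_\nu-\bar u)$ and apply Lemma \ref{L5.1}, with exponent $s$ for the first part and exponent $0$ for the second. Theorems \ref{T3.5} and \ref{T4.2} give
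\[
\|e\|_{L^2(\Gamma)}\le C\Big(\frac{h^3}\nu+\frac{h^{3/2}}{\nu^{1/2}}\Big)\big(h^s+\nu^{s/3}\big)\le C\Big(\frac{h^3}\nu\Big)^{s/3}\nu^{s/3}=Ch^s.
\]
If $\nu<h^3$, Theorem \ref{T4.2} gives $\|\bar u_\nu-\bar u_{h^3}\|_{L^2(\Gamma)}\le Ch^s$, and we use the first case with the parameter $h^3$.
\end{proof}

\begin{remark}
The exponent $1/2$ is the order with which a jump at an arbitrary position can be approximated in $L^2(\Gamma)$ by piecewise polynomials on a given mesh. We do not claim a lower bound for the scheme itself, and we have not tried to optimize the condition on $\mu$.
\end{remark}

\section{Examples}\label{S6}

Let $\Omega$ be a polygon with $\Omega\cap B_2=B_2^+$. We take $A=-\Delta$, $b=0$, $u_a=0$, $u_b=1$, $g_\varphi=0$, and a coefficient $a_0$ as in Assumption \ref{A2.1} that vanishes in $B_1^+$. For $v\in\uad$ supported in $I_0$, set
\[
Y_v(z)=-\frac1\pi\int\log|z-t|\,v(t)\dt,\qquad P_v(z)=\frac1{4\pi}\int|z-t|^2(\log|z-t|-1)\,v(t)\dt .
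\]
Then $P_v\in C^2$ and $-\Delta P_v=Y_v$, and on the real axis $\partial_nY_v=v$ and $\partial_nP_v=0$.

Suppose that $\bar\varphi\in C^2(\bar\Omega)$ is supported in $\bar B_{1/2}$, that $\partial_n\bar\varphi=0$, and that \eqref{E1.3} holds with $\bar u=v$. Then $v$ solves \Pb{0} for the target
\begin{equation}\label{E6.1}
y_d=y_v+\Delta\bar\varphi.
\end{equation}
Outside $B_{3/4}$, this target satisfies the bounds of Assumption \ref{A2.2}, by \eqref{E2.1} and scaled Schauder estimates. In $\bar\Omega\cap B_1$ the function $y_v-Y_v$ is smooth, so there $y_d$ has the regularity of $Y_v+\Delta\bar\varphi$.

\begin{theorem}\label{T6.1}
In this setting the following holds.

\noindent{\rm(a)} There is a target satisfying Assumption \ref{A2.2} for which $\bar u$ belongs neither to $BV(\Gamma)$ nor to $H^{1/2}(\Gamma)$.

\noindent{\rm(b)} Let $k\ge1$, $0<\alpha<1$ and $q=k+\alpha$. There is a target, of class $C^{k,\alpha}$ away from the vertices, for which $\bar u\notin W^{s,1}(I_0)$ whenever $s>1-1/q$.
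\end{theorem}

Since $\alpha$ can be arbitrarily small, (b) shows that the number $1-1/k$ in Theorem \ref{T3.5}(b) cannot be replaced by a larger one that depends only on $k$.

\begin{proof}
We first construct one pulse. Let $0<4\delta\le\ell\le1/2$ and $v=1_{(-\delta,\delta)}$. On the real axis, $P_v$ is even and $P_v''\ge-C_2\delta|\log\delta|$ for an absolute constant $C_2>0$. Put
\[
W(z)=P_v(z)-P_v(\delta)+C_2\delta|\log\delta|\,(z_1^2-\delta^2).
\]
On the axis, $W$ is strictly convex and vanishes at $\pm\delta$. So it is negative where $v=1$ and positive for $|x|>\delta$. Let $\zeta\ge0$ be a standard radial cutoff function, supported in $B_\ell$ and equal to one in $B_{\ell/2}$. The function
\[
F=Y_v+\Delta(\zeta W)=(1-\zeta)Y_v+2C_2\delta|\log\delta|\,\zeta+2\nabla\zeta\cdot\nabla W+W\Delta\zeta
\]
is smooth. It satisfies $|D^jF|\le C\delta|\log\delta|\,\ell^{-j}$ in $B_\ell$ and, for $j\ge1$, $|D^jF(z)|\le C\delta|z|^{-j}$ outside $B_\ell$.

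For each large $m$, place $N_m\le2^m/m^2$ translated pulses side by side, with parameters $\ell_m=2^{-m}$ and $\delta_m$. All the discs involved can be taken disjoint and inside $B_{1/4}$. Let $\bar u$ be the sum of all the functions $v$, and $\bar\varphi$ the sum of all the functions $\zeta W$. For the choices of $\delta_m$ below, the latter sum converges in $C^2$, and \eqref{E1.3} holds. The sum $F_m$ of the functions $F$ in the $m$-th group satisfies
\[
\|F_m\|_{C^j(\bar B_1^+)}\le C_j\,\delta_m|\log\delta_m|\,\ell_m^{-j}\qquad\forall j\ge1,
\]
and $Y_{\bar u}+\Delta\bar\varphi=\sum_mF_m$.

For (a), take $N_m=1$ and $\delta_m=2^{-m^2}$. The series converges in every $C^j$, and $\bar u$ has infinitely many jumps of height one.

For (b), take $N_m=\lfloor2^m/m^2\rfloor$ and $\delta_m=m^{-3}\ell_m^q$. By interpolation, $\|F_m\|_{C^{k,\alpha}}\le Cm^{-2}$, so the series converges in $C^{k,\alpha}$. On the other hand,
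\[
\|\bar u(\cdot+\delta_m)-\bar u\|_{L^1}\ge N_m\delta_m\ge\tfrac12m^{-5}\delta_m^{1-1/q},
\]
which is not $O(\delta_m^s)$ if $s>1-1/q$.
\end{proof}

Finally, we show that the order of convergence of the controls in Theorem \ref{T4.2} cannot be improved.

\begin{theorem}\label{T6.2}
In the same setting there is a target satisfying Assumption \ref{A2.2} such that, for every $\sigma>1/6$ and all sufficiently small $\nu>0$,
\[
\|\bar u-\bar u_\nu\|_{L^2(\Gamma)}\ge\nu^\sigma.
\]
\end{theorem}

\begin{proof}
Choose $\bar u\in\uad$ supported in $[-\frac12,0]$, equal to one on $(-\frac14,0)$, and smooth except at the origin. On the real axis near the origin,
\[
P_{\bar u}'''(x)=\frac1{2\pi}\log\frac1{|x|}+O(1).
\]
Let $Q(z_1)$ be the Taylor polynomial of degree two of $P_{\bar u}|_{\mathbb R}$ at the origin. Put $\bar\varphi=\zeta\,(P_{\bar u}-Q)$, where $\zeta\ge0$ is a radial cutoff function with small support that equals one near the origin. On the axis, $x\bar\varphi(x)\ge0$ and $|\bar\varphi(x)|\le C|x|^3|\log|x||$. So \eqref{E1.3} holds. Moreover $Y_{\bar u}+\Delta\bar\varphi$ is smooth, so the target \eqref{E6.1} satisfies Assumption \ref{A2.2}.

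Suppose that $\|\bar u-\bar u_\nu\|_{L^2(\Gamma)}<\nu^\sigma$ along a sequence $\nu\to0$, and set $\ell=16\nu^{2\sigma}$. Then there are points $x_-\in(-\ell,0)$ and $x_+\in(0,\ell)$ with $\bar u_\nu(x_-)\ge3/4$ and $\bar u_\nu(x_+)\le1/4$. Since $\bar u_\nu=\proj_{[0,1]}(-\bar\varphi_\nu/\nu)$, we have
\[
\bar\varphi_\nu(x_+)-\bar\varphi_\nu(x_-)\ge\nu/2.
\]
By local $H^2$ regularity and Theorem \ref{T4.2}, for every $\varepsilon\in(0,1)$,
\[
\|\bar\varphi_\nu-\bar\varphi\|_{C^{0,1-\varepsilon}(I_0)}\le C\|\bar y_\nu-\bar y\|_{L^2(\Omega)}\le C\nu^{2/3-\varepsilon}.
\]
Therefore
\[
\nu/2\le C\ell^3|\log\ell|+C\nu^{2/3-\varepsilon}\ell^{1-\varepsilon}.
\]
Since $2\sigma>1/3$, the right hand side is $o(\nu)$ when $\varepsilon$ is small enough. This is a contradiction.
\end{proof}

\end{document}
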